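# A Short Proof of the Random Projection Bounds for Local Intrinsic Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houle and Kawarabayashi bounded the local intrinsic dimensionality (LID) of a distance distribution after random projection, in terms of the original LID and the target dimension. We derive both of their bounds, under the same hypotheses, from a single chain of two inequalities. The only tools are l'Hôpital's rule, a union bound, and the volume of a box. A short supplementary argument shows that the projected LID is exactly the smaller of the original LID and the target dimension.

## 1 Introduction

Random projection is a standard way of reducing the dimension of data. Its usual justification is the Johnson-Lindenstrauss (JL) lemma [2, 10], which concerns the pairwise distances within a finite set. For similarity search, it also matters how quickly probability accumulates as a neighborhood expands about a query point. The local intrinsic dimensionality (LID) [6, 7] measures this rate of growth, through a number $\mathrm{ID}^*_F$ determined by the distribution function $F$ of the distance to the query.

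Houle and Kawarabayashi [8] showed that a uniform random projection to $t$ dimensions yields a distance distribution $F_\perp$ with

$$\frac{t\cdot \mathrm{ID}^*_F}{t+\mathrm{ID}^*_F}\;\le\;\mathrm{ID}^*_{F_\perp}\;\le\;\mathrm{ID}^*_F .$$

Their proof passes to squared distances and relies on three quoted results: a Chernoff bound from Dasgupta and Gupta's proof of the JL lemma [2], a growth estimate for distribution functions [6], and a composition rule for LID [6]. It then carries suprema and infima of the dimensionality through an iterated limit.

In this paper we give a self-contained proof that needs none of this machinery. We keep one idea from [8]: a short projected vector was either short to begin with or strongly contracted, and these two possibilities can be balanced. The simplification is that LID is a power-law exponent, and is therefore blind to constant factors. Concentration of measure, which is essential to the JL lemma, can thus be replaced by a crude volume estimate, and both bounds can be read off by comparing exponents.

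We are not aware of another published proof of these bounds, but two older lines of work come close. In fractal geometry, Kaufman's potential-theoretic method [11] was used by Hunt and Kaloshin [9] to determine the pointwise dimension of a measure under almost every linear map, at almost every point (see [4] for a survey). Adapting that method to LID requires a characterization of dimension by singular integrals, and an estimate of their average over projections. In extreme value theory, the product of independent variables that are regularly varying at zero is known to inherit the smaller index. Hashorva [5, Eq. (4.1)] records this for scaling by a beta variable, which is how random projection acts on squared lengths. That route rests on product theorems such as those of Breiman [1] and Embrechts and Goldie [3]. Our proof of the bounds uses no potentials, moments, beta densities or regular variation. Its two lemmas are elementary known facts, proved here in full; our contribution is to show that they suffice.

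Section 2 identifies LID as an exponent. Section 3 proves the bounds and then, as a supplement, determines the exact value of the projected LID. Section 4 concludes.

## 2 Local Intrinsic Dimensionality

We first recall the definition of LID, and then establish the one property of it that we need.

### 2.1 Dimensionality of a Distance Distribution

**Definition 1 ([6, 7]).** *Let $F$ be the cumulative distribution function of a non-negative random variable, and suppose that $F$ is positive and continuously differentiable on some interval $(0,\epsilon)$. Its* local intrinsic dimensionality *is*

$$\mathrm{ID}^*_F\;\triangleq\;\lim_{r\to0^+}\frac{r\,F'(r)}{F(r)},$$

*provided that the limit exists.*

Since $F$ is non-decreasing, $\mathrm{ID}^*_F\ge0$. The value is understood to be finite, except in Lemma 1 and Theorem 2, which also allow $+\infty$.

### 2.2 Local ID as an Exponent

The following lemma identifies LID with the pointwise dimension of fractal geometry.

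**Lemma 1.** *If $\mathrm{ID}^*_F$ exists, then*

$$\lim_{r\to0^+}\frac{\ln F(r)}{\ln r}\;=\;\mathrm{ID}^*_F .$$

**Proof:** The derivatives of the numerator and denominator have ratio $rF'(r)/F(r)$, and the denominator tends to $-\infty$. Apply l'Hôpital's rule, in the usual form that requires only the denominator to diverge [13, Theorem 5.13]. □

For a finite value $d=\mathrm{ID}^*_F$, the lemma says that $F(r)=r^{d+o(1)}$ as $r\to0^+$.

## 3 Local ID under Projection

Let $1\le t<m$, and write $z_\perp$ for the vector of the first $t$ coordinates of $z\in\mathbb{R}^m$. A *uniform random projection* is the map $\psi(x)=(Rx)_\perp$, where $R$ is a uniformly distributed orthogonal matrix. In other words, $\psi$ projects orthogonally onto a uniformly oriented $t$-dimensional subspace.

**Theorem 1 ([8, Theorem 4]).** *Fix $Q\in\mathbb{R}^m$. Let $X$ be a random point of $\mathbb{R}^m$, and let $\psi:\mathbb{R}^m\to\mathbb{R}^t$ be a uniform random projection drawn independently of $X$. Denote by $F$ and $F_\perp$ the cumulative distribution functions of*

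$$\mathbf{L}=\|X-Q\|\qquad\text{and}\qquad\mathbf{L}_\perp=\|\psi(X)-\psi(Q)\|.$$

*Suppose that $F$ and $F_\perp$ are continuously differentiable on some interval $(0,\epsilon)$, and that $\mathrm{ID}^*_F$ and $\mathrm{ID}^*_{F_\perp}$ exist. Then*

$$\frac{t\cdot \mathrm{ID}^*_F}{t+\mathrm{ID}^*_F}\;\le\;\mathrm{ID}^*_{F_\perp}\;\le\;\mathrm{ID}^*_F .$$

As in [8], the probability defining $F_\perp$ is taken over both $X$ and $\psi$. Since $\psi$ is linear, we may replace $X$ by $X-Q$ and assume that $Q=0$.

### 3.1 Contraction of a Fixed Vector

Let $B$ be the unit ball of $\mathbb{R}^m$, and put $\kappa=2^m/\mathrm{vol}(B)$. The next estimate, and the volume argument for it, are standard in geometric measure theory [12, Chapter 3].

**Lemma 2.** *For every non-zero $x\in\mathbb{R}^m$ and every $u>0$,*

$$\Pr\big[\,\|\psi(x)\|\le u\|x\|\,\big]\;\le\;\kappa\,u^t .$$

**Proof:** Let $Z$ be uniformly distributed in $B$. By rotational symmetry, $Rx/\|x\|$ and $Z/\|Z\|$ are both uniform on the unit sphere, so

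$$\Pr\big[\,\|\psi(x)\|\le u\|x\|\,\big]\;=\;\Pr\big[\,\|Z_\perp\|\le u\|Z\|\,\big]. \tag{1}$$

As $\|Z\|\le1$, the event on the right confines $Z$ to the box $[-u,u]^t\times[-1,1]^{m-t}$, whose volume is $2^mu^t$. □

### 3.2 Proof of Theorem 1

Write $d=\mathrm{ID}^*_F$ and $d_\perp=\mathrm{ID}^*_{F_\perp}$, and let $0<r<1$.

If $\mathbf{L}_\perp\le r^{t+d}$, then either $\mathbf{L}\le r^t$, or else $X\neq0$ and $\|\psi(X)\|\le r^d\|X\|$. By Lemma 2, applied conditionally on $X$, the second alternative has probability at most $\kappa r^{td}$. Together with $\mathbf{L}_\perp\le\mathbf{L}$, this gives

$$F(r^{t+d})\;\le\;F_\perp(r^{t+d})\;\le\;F(r^t)+\kappa\,r^{td}.$$

Now let $r\to0^+$. By Lemma 1, each term on the right is $r^{td+o(1)}$, and hence so is their sum. Applying Lemma 1 to the other two members as well, we obtain

$$r^{(t+d)\,d+o(1)}\;\le\;r^{(t+d)\,d_\perp+o(1)}\;\le\;r^{td+o(1)} .$$

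Since $r<1$, it follows that $(t+d)\,d\ge(t+d)\,d_\perp\ge td$. Dividing by $t+d$ proves both bounds. □

### 3.3 The Exact Value

The proof of Theorem 1 is complete. At the cost of one integral, the same two lemmas also close the gap between its bounds. The formula below is the LID counterpart of the results in [5, 9]. The use of a negative moment comes from Kaufman [11], and conditioning on one factor of a product is the device behind Breiman's lemma [1].

**Theorem 2.** *With $F$ and $F_\perp$ defined as in Theorem 1, assume only that $d=\mathrm{ID}^*_F\in[0,\infty]$ exists. Then*

$$\lim_{r\to0^+}\frac{\ln F_\perp(r)}{\ln r}\;=\;\min\{t,d\}.$$

*In particular, $\mathrm{ID}^*_{F_\perp}=\min\{t,\mathrm{ID}^*_F\}$ whenever $\mathrm{ID}^*_{F_\perp}$ exists.*

**Proof:** Put $q(r)=\ln F_\perp(r)/\ln r$ for $0<r<1$. Take $Z$ uniform in $B$ and independent of $X$, and let $S=\|Z_\perp\|/\|Z\|$. By Equation 1, applied conditionally on $X$, the variables $\mathbf{L}_\perp$ and $\mathbf{L}S$ have the same distribution.

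For the lower bound, let $0<s<\min\{t,d\}$. Lemma 1 gives $F(r)\le r^s$ for all small $r$. Since $F\le1$, there is a constant $C$ with $F(r)\le Cr^s$ for all $r>0$. Hence

$$F_\perp(r)\;=\;\mathbf{E}[F(r/S)]\;\le\;Cr^s\,\mathbf{E}[S^{-s}],$$

where by Lemma 2,

$$\mathbf{E}[S^{-s}]\;=\;\int_0^\infty\Pr[S\le v^{-1/s}]\,dv\;\le\;1+\kappa\int_1^\infty v^{-t/s}\,dv\;<\;\infty .$$

Thus $\liminf q(r)\ge s$ for every such $s$, and so $\liminf q(r)\ge\min\{t,d\}$. When $d=0$, this holds simply because $q\ge0$.

For the upper bound, $F_\perp\ge F$ gives $\limsup q(r)\le d$. Next, write $z=(z_\perp,z')$ and let $A=\{z\in B:\|z_\perp\|\le\|z'\|\}$, which has positive volume because $t<m$. For $0<r<1$, the map $(z_\perp,z')\mapsto(rz_\perp,z')$ multiplies volume by $r^t$ and sends $A$ into $\{z\in B:\|z_\perp\|\le r\|z\|\}$. Therefore

$$F_\perp(r)\;\ge\;F(1)\cdot\Pr[S\le r]\;\ge\;F(1)\,\frac{\mathrm{vol}(A)}{\mathrm{vol}(B)}\,r^t .$$

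As $F(1)>0$, we conclude that $\limsup q(r)\le t$. This establishes the limit, and the final assertion follows from Lemma 1 applied to $F_\perp$. □

## 4 Conclusion

The bounds of Houle and Kawarabayashi depend on just two features of random projection: it never lengthens a vector, and it shrinks a given vector to at most a fraction $u$ of its length with probability $O(u^t)$. The proof in Section 3.2 therefore applies unchanged to any random linear map, drawn independently of the data, that has these features uniformly over non-zero vectors.

For uniform projections, Theorem 2 shows that LID is preserved exactly as soon as $t\ge\mathrm{ID}^*_F$. Both theorems concern the limit of vanishing radius. The constants that disappear in this limit may still matter at the neighborhood sizes available in a finite sample.
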